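# ROOT-$n$ ESTIMATION OF NOISE-TO-SIGNAL RATIOS WITH UNKNOWN MIXING RATE, UNKNOWN TAILS AND A ROUGH DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how smooth a regression function must be for a weighted noise-to-signal ratio to be estimable at rate $n^{-1/2}$ from stationary data. The $d$-dimensional regressor has an unknown density, assumed only to be bounded above and below on the cube carrying the weight. The response has $q$ moments, and the coefficients of absolute regularity are $O(j^{-b})$, where $b(1-4/q)>1$. The critical Hölder exponent $s_*\in[d/4,d/3)$ solves an explicit quadratic equation, and equals $d/4$ exactly when $b(1-4/q)\ge2$. Above $s_*$, an estimate that uses the smoothness but neither $b$ nor $q$ is asymptotically normal with no bias term. Below $s_*$, no estimate is uniformly root-$n$ consistent once the constants defining the model are large enough. Whenever $s_*>d/4$, knowing the design density strictly lowers the smoothness required. The boundary case is left open.

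*Key words and phrases:* Absolute regularity, adaptation, asymptotic normality, minimax lower bound, noise-to-signal ratio, quadratic functional.

## 1. Introduction

The noise-to-signal ratio measures how much of a stochastic system is beyond the reach of any predictor. Let $\{(X_i,Y_i)\}$ be strictly stationary with the marginal law of $(X,Y)\in R^d\times R$. Put $m(x)=E(Y|X=x)$ and $e=Y-m(X)$. For a weight function $w$, write $E_w(f)=E\{fw(X)\}$ and $\mathrm{Var}_w(f)=E_w(f^2)-E_w^2(f)$. The ratios of interest are

$$\zeta_w^2=\frac{E_w(e^2)}{\mathrm{Var}_w\{m(X)\}},\qquad \xi_w^2=\frac{E_w(e^2)}{E_w\{m^2(X)\}}.$$

Doksum and Samarov (1995) studied the related correlation ratio for independent data. Yao and Tong (2000) proved that local polynomial estimates of $\zeta_w^2$ are asymptotically normal under absolute regularity, after subtraction of a bias depending on the bandwidth. Their theorems assume $d=1$, four derivatives of $m$, a Lipschitz design density and a smooth weight.

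For independent data much less is now known to suffice. Hölder smoothness $s>d/4$ allows efficient estimation of the expected conditional variance, even when the density is merely bounded above and below. See Robins et al. (2008), Liu et al. (2017), Newey and Robins (2018) and McClean et al. (2024). The exponent $d/4$ cannot be lowered (Robins et al. (2009)). Slower rates for a constant variance are studied by Aronow and Lopatto (2026) and Dobriban et al. (2026).

For time series, the cross-fitting theory known to us, such as Yu et al. (2026), requires a product of regression errors to be $o(n^{-1/2})$. Here that means $s>d/2$. Källberg and Seleznjev (2013) treat quadratic density functionals under finite-range dependence. Deb and Mukherjee (2024) study the interplay of dependence and complexity in function estimation.

Suppose that $E|Y|^q<\infty$ and that the mixing coefficients are $O(j^{-b})$. We assume $b(1-4/q)>1$, the usual condition for a central limit theorem for the sample mean of $Y^2$. Put

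$$\alpha=b(1-1/q),\qquad \rho=\{2-b(1-4/q)\}_+ ,$$

so that $\alpha>1$ and $0\le\rho<1$. The concave quadratic

$$a\mapsto(4a-1)(\alpha-a)-2\rho a(1-2a)\tag{1.1}$$

is nonpositive at $1/4$ and positive at $1/3$. Let $a_*\in[1/4,1/3)$ be its smaller root, and put $s_*=da_*$.

We prove three results for designs whose density is bounded above and below. First, a centred normal limit holds for $s>s_*$ in every dimension, with an estimate that does not involve $b$ or $q$. In the setting of Yao and Tong, this replaces four derivatives by any Hölder exponent above $1/4$. Second, uniform root-$n$ estimation fails for $s<s_*$, even when $b$ and $q$ are known. Third, when $s_*>d/4$, a known design density permits root-$n$ estimation strictly below $s_*$. This has no counterpart for independent data, where the threshold is $d/4$ whether or not the density is known.

Several ingredients are borrowed. Fitting the two factors of a quadratic term on separate folds comes from Newey and Robins (2018), and repeated correction by estimated inverse Gram matrices from Liu et al. (2017). Folds separated by gaps are standard; see Yu et al. (2026). The lower bound uses Markov chains with long holding times, as in Doukhan, Massart and Rio (1994). It hides a signal behind heavy cells, as in distribution testing (Chan et al. (2014)), and perturbs the density and the regression together, as in Aronow and Lopatto (2026). The devices we add are the damping and deletion rules of Section 2 and, in the lower bound, a cancellation that passes the signal through successively longer holding times.

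Section 2 constructs the estimates, Section 3 states their properties, and Section 4 gives examples. The proofs are in the Appendix.

## 2. Estimation of the Ratios

### 2.1. Partitions and folds

Let $w$ vanish outside $S=[0,1]^d$. All fitted functions are zero outside $S$. Given $s>d/4$, put

$$a=\min(s/d,1/3),\qquad \nu=1-1/(4a),\qquad K=\lceil n^{1/(d\log\log n)}\rceil^d .$$

Let $\mathcal D_l$ be the partition of $S$ into $k_l=\lceil n^{1/(4d)}\rceil^dK^l$ equal cubes. Let $L$ be the first index with $k_L\ge Kn^{1/(4a)}$, so that $L=O(\log\log n)$.

Divide the sample into $2L+2$ stretches of equal, maximal length $n_0$, separated by gaps of length $\lceil\log n\rceil$. Label these folds $*,0,1,\dots,L,1',\dots,L'$, and denote their sample averages by $P_*,P_0,P_l,P_l'$. Put $N_l=n_0/k_l$. Then $N_L=n^{\nu+o(1)}$.

For $c\in\mathcal D_l$, let $\phi_c$ be the rescaled Legendre basis of the polynomials of degree at most $\lfloor d/3\rfloor$ on $c$, with $k_l\int\phi_c\phi_c^\tau=I$. In the matrix $\hat G_c=k_lP_*(\phi_c\phi_c^\tau)$, raise every eigenvalue below $1/\log n$ to that value. Let $W_c$ be the inverse of the result. Define

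$$f_0=\sum_{c\in\mathcal D_0}k_0\phi_c^\tau W_cP_*(\phi_cY),\qquad \mathcal S_lF=\sum_{c\in\mathcal D_l}k_l\phi_c^\tau W_cP_l(\phi_cF).$$

### 2.2. Multilevel estimators of $m(.)$

A dependent series can crowd many observations into one cube. Inside any fold average we therefore use the damping factor

$$\chi_j(x)=\min(1,N_j\log n/n_c),\qquad x\in c\in\mathcal D_j,$$

where $n_c$ counts the observations of *that* fold in $c$. Sums over levels start at $1$. The successive corrections to $f_0$ are

$$\hat g_l=\mathcal S_l\Big(Y-f_0-\sum_{j<l}\chi_j\hat g_j\Big),\qquad 1\le l\le L.\tag{2.1}$$

Define $\mathcal S_l'$ and $\hat g_l'$ in the same way from the primed folds.

To measure the weight behind $\hat g_l'$, put, on $c\in\mathcal D_l$,

$$\mathcal M_lF=k_lP_l'\Big\{1_c\Big(F+\sum_{j<l}\chi_j\mathcal M_jF\Big)\Big\},\qquad \hat t_l=N_l\mathcal M_l1.\tag{2.2}$$

Let $y(t)=(n^{\nu+1/2-a}\,t^{a-2})^{1/3}$. We *delete* the cube $c$ if both

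$$\hat t_l>KN_l\qquad\text{and}\qquad N_l\sup_c|\hat g_l'|>K\,\hat t_l\,y(\hat t_l).\tag{2.3}$$

Put $\tilde g_l=0$ on deleted cubes and $\tilde g_l=\hat g_l'$ on the others. Informally, $y(t)$ is the height at which keeping a cluster of $t$ observations costs as much in variance as deleting it costs in bias. This balance does not involve the frequency of such clusters, which is why $b$ and $q$ are not needed.

### 2.3. Estimates for $\zeta_w^2$ and $\xi_w^2$

Let $R_l=Y-f_0-\sum_{j\le l}\chi_j\hat g_j$. We estimate $E_w\{m^2(X)\}$ by

$$P_0\Big[w\Big\{2Yf_0-f_0^2+\sum_{l=1}^L\tilde g_l(R_{l-1}+R_l)\Big\}\Big].\tag{2.4}$$

Let $\hat\psi$ be the average of (2.4) over the cyclic relabellings of the folds. With $\mathbb P_n$ denoting the full sample average, set

$$\hat\zeta^2=\frac{\mathbb P_n(wY^2)-\hat\psi}{\hat\psi-\{\mathbb P_n(wY)\}^2},\qquad \hat\xi^2=\frac{\mathbb P_n(wY^2)-\hat\psi}{\hat\psi}.$$

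## 3. Asymptotic Properties

Let $\mathcal P=\mathcal P(s,b,q,M)$ be the class of strictly stationary processes satisfying the following conditions.

**(C1)** The Hölder norm of order $s$ of $m$ on $S$ is at most $M$.

**(C2)** On $S$, the law of $X$ has a density $p$ with $1/M\le p\le M$.

**(C3)** The weight $w$ is measurable, $0\le w\le1_S$, and $\mathrm{Var}_w\{m(X)\}\ge1/M$.

**(C4)** $E|Y|^q\le M$ and $\beta(j)\le Mj^{-b}$ for $j\ge1$, where $4<q<\infty$ and $b(1-4/q)>1$. Here $\beta(j)$ is the coefficient of absolute regularity between the past up to time $0$ and the future from time $j$.

**Remark 1.** Yao and Tong assume $E|Y|^{4(1+\delta)}<\infty$ and $\sum_jj^2\beta^{\delta/(1+\delta)}(j)<\infty$. For $\delta>0$ this gives (C4) with $b(1-4/q)=3$, so $s_*=d/4$. Their case $\delta=0$ is finite-range dependence with $q=4$. Theorem 1 holds there too, for $s>d/4$; see the end of its proof. The support of their weight is covered by finitely many non-overlapping cubes on which $p$ is bounded above and below. One computes $\hat\psi$ on each cube and adds the results.

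**Theorem 1.** *Suppose that* (C1)–(C4) *hold and $s>s_*$. Then, uniformly over $\mathcal P$,*

$$\hat\psi=\mathbb P_n\{w(2Ym-m^2)\}+o_p(n^{-1/2}),\tag{3.1}$$

*and $\hat\zeta^2-\zeta_w^2=\mathbb P_nZ_\zeta-EZ_\zeta+o_p(n^{-1/2})$, where*

$$Z_\zeta=\frac{w(X)}{\mathrm{Var}_w\{m(X)\}}\big[e^2-\zeta_w^2\{m^2(X)+2m(X)e-2YE_w(Y)\}\big].$$

*For each process in $\mathcal P$,*

$$n^{1/2}(\hat\zeta^2-\zeta_w^2)\xrightarrow{d}N\Big(0,\ \sum_{j=-\infty}^\infty\mathrm{Cov}(Z_{\zeta,0},Z_{\zeta,j})\Big).$$

**Theorem 2.** *Let $b,q$ be as in* (C4), *$w=1_S$ and $0<s<s_*$. There are $M_0$ and $\epsilon>0$ such that, for $M\ge M_0$,*

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P}P\big(|T_n-\zeta_w^2|>n^{-1/2+\epsilon}\big)\ge\tfrac12 ,$$

*where $T_n$ ranges over all estimates. The supremum may be restricted to reversible Markov chains.*

**Theorem 3.** *Suppose that* (C1)–(C4) *hold and $s>d/(4-\rho/\alpha)$. If $p,s,b,q$ are known, a modification of $\hat\psi$ satisfies all the conclusions of Theorem 1. If $\rho>0$, then $d/(4-\rho/\alpha)<s_*$.*

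**Remark 2.** The function $Z_\zeta$ is the one found by Yao and Tong, so the weaker assumptions cost nothing to first order. They write the limiting variance as $\mathrm{Var}(Z_\zeta)$. The autocovariances must be included in general, since $Z_\zeta$ contains functions of $X$ alone. Limit laws for $\hat\xi^2$ and for the correlation ratio follow from (3.1) by the delta method.

**Remark 3.** For $s\ge d/3$ the estimate no longer depends on $s$, and it is valid for every pair $(b,q)$ allowed by (C4). We do not settle the case $s=s_*$, or adaptation to an unknown $s<d/3$. We do not claim that the condition in Theorem 3 is necessary.

## 4. Examples

**Example 1.** Let $X_i=(Y_{i-1},\dots,Y_{i-d})$ for a stationary autoregression with geometrically decaying $\beta(j)$ and more than four moments. Then $b$ may be taken arbitrarily large. Under (C1)–(C3), Theorem 1 applies for every $s>d/4$. A Lipschitz autoregression function suffices up to order three, and two bounded derivatives suffice up to order seven.

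**Example 2.** Let $d=7$ and $s=2$. As $q\to\infty$, $\alpha\to b$ and $\rho\to(2-b)_+$. In this limit, (1.1) is positive at $a=2/7$ exactly when $b>26/19$. Hence, for all large $q$, Theorem 1 applies if $b>26/19$, and Theorem 2 applies if $1<b<26/19$. In the latter range the sample variance of $Y$ is still asymptotically normal. If the design density is known, $b>4/3$ suffices by Theorem 3.

## Appendix

We write $C$ for a constant depending only on $d,s,b,q,M$. We write $U\preceq U'$ if $U\le c_nU'$ for a deterministic $c_n=n^{o(1)}$, uniformly over $\mathcal P$ and over the levels. Note that

$$K\preceq1,\qquad n/n_0\preceq1,\qquad(\log n)^{CL}=K^{o(1)}.\tag{A.1}$$

Each induction over levels loses at most a fixed power of $\log n$ per step, and therefore preserves $\preceq$.

Unmarked integrals are Lebesgue integrals over $S$. For $x\in c\in\mathcal D_l$, put $|f|_l(x)=\sup_c|f|$ for a function $f$, and $[\mu]_l(x)=k_l|\mu|(c)$ for a signed measure $\mu$. Thus $|\int f\,d\mu|\le\int|f|_l[\mu]_l$. Let $\delta_l=k_l^{-a}$ and $Y^*=1+|Y|$. On each cube of $\mathcal D_l$, $m$ is within $C\delta_l$ of a polynomial of degree at most $\lfloor d/3\rfloor$.

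We use two standard facts.

*Coupling* (Berbee (1979)). Consecutive blocks of length $j$ can be replaced by copies with the same laws, each differing from its original with probability at most $\beta(j)$, so that the odd blocks are independent and the even blocks are independent.

*Variance bound* (Viennet (1997)). There are functions $0\le b_j\le1$ of $(X,Y)$ with $Eb_j\le\beta(j)$ such that, with $B=1+\sum_{j\ge1}b_j$,

$$\mathrm{Var}\Big\{\sum_{i=1}^rF(X_i,Y_i)\Big\}\le4rE(BF^2)\quad\text{for all }r\text{ and }F.\tag{A.2}$$

Since $B^u\le1+u\sum_j(j+1)^{u-1}b_j$, the moment $EB^u$ is bounded for each $1\le u<b$.

Put $V(x)=E(BY^{*2}|X=x)$ and $A(x)=E(Y^{*2}|X=x)$. Let $V_l$ and $A_l$ be their Lebesgue averages over the cubes of $\mathcal D_l$. Put $\bar V=V+\sum_lV_l$ and $\bar A=\sum_lA_l$.

**Lemma 1.** *For $1\le t\le n$, $\ \int\bar V\min\{\bar V,\ t(\bar A+t^{2b/q})\}\preceq t^\rho$.*

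**Proof.** Hölder's and Jensen's inequalities give $\|\bar A\|_{q/2}\preceq1$, and $\|\bar V\|_v\preceq1$ whenever $1\ge1/v>1/b+2/q$. For $\theta,\theta'\in(0,1)$ the integral is at most

$$t^\theta\int\bar V^{2-\theta}\bar A^\theta+t^{\theta'(1+2b/q)}\int\bar V^{2-\theta'}.$$

By Hölder's inequality, the two integrals are $\preceq1$ if $\theta>\rho$ and $\theta'(1+2b/q)>\rho$. Let both exponents of $t$ decrease to $\rho$. ∎

**Lemma 2.** *Let $|F|\le C$ and $\Sigma_c=\sum_{i\le n_0}F(X_i)1_c(X_i)$. For $0<t\le2n$,*

$$n_0^{-1}\sum_{c\in\mathcal D_l}E(|\Sigma_c-E\Sigma_c|-t)_+\preceq\{\min(t,t^2/N_l)\}^{-b}.$$

*In particular, $n_0^{-1}\sum_{c\in\mathcal D_l}E(n_c-t\log n)_+\preceq t^{-b}$ for $N_l\le t\le2n$.*

**Proof.** Let $j=\lfloor\min(t,t^2/N_l)/\log^2n\rfloor$. The left side is bounded, which settles the case $j=0$. Otherwise couple blocks of length $j$. The coupled sums $\Sigma_c^*$ satisfy $\sum_cE|\Sigma_c-\Sigma_c^*|\le Cn_0\beta(j)$.

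For fixed $c$, the block sums are bounded by $Cj$, and their second moments add up to at most $CjN_l$. Bernstein's inequality, applied to the odd and even blocks separately, gives $P(|\Sigma_c^*-E\Sigma_c|>t)\le4\exp(-\log^2n/C)$. As $|\Sigma_c^*|\le Cn$, the first claim follows. The second follows from $En_c\le MN_l$. ∎

The joint law of the folds is within $(2L+2)\beta(\lceil\log n\rceil)\to0$ of the product law in total variation. *We therefore treat the folds as independent.*

Let $G_c=E\hat G_c$; its eigenvalues lie in $[1/M,M]$. By (A.2),

$$\sum_{c\in\mathcal D_0}E\big\{\|\hat G_c-G_c\|^2+|k_0(P_*-E)(\phi_cY)|^2\big\}\le Ck_0^2/n_0 .$$

Hence $\sup_S|m-f_0|\le C\delta_0$, except with probability at most $n^{-1/3+o(1)}$.

Let $\omega_l^0$ be the indicator of the union of the cubes $c\in\mathcal D_l$ with $\|\hat G_c-G_c\|>1/K$. Lemma 2, applied entrywise with $t=N_l/(CK)$, gives $E\int\omega_l^0\preceq N_l^{-b}$. By Markov's inequality there is an event $\mathcal E$, determined by fold $*$ and with $P(\mathcal E^c)\le CL/K$, on which

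$$\sup_S|m-f_0|\le C\delta_0,\qquad\int\omega_l^0\preceq N_l^{-b}\quad(1\le l\le L).$$

*Until the end of the proof of Theorem 1, expectations are conditional on fold $*$, and $\mathcal E$ holds.*

For $j\le l$ and $c\in\mathcal D_l$, the bound $\chi_jn_c\le N_j\log n$ gives

$$E(\chi_jn_c/N_l)\le M,\qquad E(\chi_jn_c/N_l)^2\le M(N_j/N_l)\log n.\tag{A.3}$$

Regard a fold average $P$ as a measure, and let $\Psi$ be a fixed function. The Cauchy–Schwarz inequality gives, on $c\in\mathcal D_j$,

$$E[\Psi\chi_jP]_j^2\le\log n\;E\{k_jP(1_c\Psi^2)\}\le M\log n\;k_j\int_c\Psi^2.\tag{A.4}$$

**Lemma 3.** *Let the function $\varepsilon_l$ depend on fold $l$ only, and put $h_l=\varepsilon_l-\sum_{j<l}\mathcal S_l(\chi_jh_j)$. Call $(h_l)$ the output of the inputs $(\varepsilon_l)$.*

(i) *Pointwise, $E|h_l|_l\preceq\sum_{j\le l}E|\varepsilon_j|_j$ and $N_lE|h_l|_l^2\preceq\sum_{j\le l}N_jE|\varepsilon_j|_j^2$.*

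(ii) *Suppose that $\varepsilon_j=\mathcal S_jF_j-E\mathcal S_jF_j$ for fixed functions $F_j$ with $E(BF_j^2|X)\le U(X)$ on $S$. Let $U_j$ be the average of $U$ over the cubes of $\mathcal D_j$. Then, for every fixed signed measure $\mu$,*

$$E\Big(\int h_l\,d\mu\Big)^2\preceq n^{-1}\int\sum_{j\le l}U_j\,[\mu]_l^2 .$$

**Proof.** On $c\in\mathcal D_l$ we have $|\mathcal S_l(\chi_jh_j)|_l\le C\log n\,(\chi_jn_c/N_l)|h_j|_j$. The two random factors are independent, so (i) follows from (A.3) by induction.

For (ii), put $\Psi=\sum_ck_l\phi_c^\tau W_c\int\phi_c\,d\mu$. Then $\int\mathcal S_lF\,d\mu=P_l(\Psi F)$ and $|\Psi|\le C\log n\,[\mu]_l$. By (A.2),

$$E\Big(\int\varepsilon_l\,d\mu\Big)^2\preceq n^{-1}\int U_l[\mu]_l^2.$$

Next, $\int\mathcal S_l(\chi_jh_j)\,d\mu$ is the integral of $h_j$ against the independent measure $\Psi\chi_jP_l$. Apply the induction hypothesis given fold $l$, and then (A.4). Since $\sum_{i\le j}U_i$ is constant on the cubes of $\mathcal D_j$, the second moment is $\preceq n^{-1}\int\sum_{i\le j}U_i\Psi^2$. ∎

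Define recursively $g_l=E\mathcal S_l(Y-f_{l-1})$ and $f_l=f_{l-1}+g_l$, and put $u_l=m-f_l$. For $j\le l$, let $\omega_{jl}=E\{(1-\chi_j)n_c\}/N_l$ on $c\in\mathcal D_l$. Put

$$\omega_j=\omega_j^0+\sum_{l\ge j}\omega_{jl},\qquad\Omega_l=\sum_{j\le l}\delta_j\omega_j .$$

We have $\int\omega_{jl}=n_0^{-1}\sum_{c\in\mathcal D_j}E(n_c-N_j\log n)_+$. Hence Lemma 2 and $2a<b$ give

$$\omega_j\preceq1,\qquad\int\omega_j\preceq N_j^{-b},\qquad\int\Omega_l(\delta_l+\Omega_l)\preceq\sum_j\delta_j^2N_j^{-b}\preceq n^{-2a}.\tag{A.5}$$

**Lemma 4.** *We have $|u_l|_l+|g_l|_l\preceq\delta_l+\Omega_l\preceq\delta_0$ and $\int u_L^2=o(n^{-1/2})$. Moreover, $\hat g_l=g_l+h_l+\Delta_l$, where $(h_l)$ is the output of the inputs $\mathcal S_l(Y-f_{l-1})-g_l$, and*

$$E|\Delta_l|_l\preceq\Omega_l,\qquad E|h_l|_l^2+E|\Delta_l|_l^2\preceq\bar V/N_l .$$

**Proof.** On $c\in\mathcal D_l$ write $u_{l-1}=\phi_c^\tau v+O(\delta_l)$. Then $u_l=\phi_c^\tau(I-W_cG_c)v+O(\delta_l\log n)$, so

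$$|u_l|_l\le C\log n\,\{\delta_l+(K^{-1}+\omega_l^0)|u_{l-1}|_{l-1}\}.$$

Since $\delta_{l-1}/K\le\delta_l$, induction gives

$$|u_l|_l\le(C\log n)^{l+1}\Big(\delta_l+\sum_{j\le l}\delta_{j-1}\omega_j^0\Big).$$

This bounds $u_l$ and $g_l=u_{l-1}-u_l$. The claim about $u_L$ follows from $\delta_L^2\le(Kn)^{-1/2}$, (A.1) and (A.5).

By (2.1), $(\Delta_l)$ is the output of the inputs $\sum_{j<l}\mathcal S_l\{(1-\chi_j)g_j\}$. Their first moments are $\preceq\sum_{j<l}\omega_{jl}|g_j|_j\preceq\Omega_l$. For their second moments, (A.2) and Chebyshev's inequality give

$$E\{(1-\chi_j)n_c\}^2\le2\mathrm{Var}(n_c)+2(En_c)^2P(\chi_j<1)\le C(N_lV_l+N_l^2V_j/N_j)\le CN_l\bar V .$$

The inputs of $(h_l)$ have second moments $\preceq V_l/N_l$, again by (A.2). Now apply Lemma 3(i). ∎

The following quantities are used only in the analysis. Let $J=n^\gamma$ solve $y(J)=J^{b/q}$, so that $\gamma=(\nu+1/2-a)/(2-a+3b/q)\in(0,1)$. Equivalently,

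$$(\alpha-a)\gamma-(1/2-a)=\nu-(2-b+4b/q)\gamma .$$

Positivity of (1.1) at $a$ says that $\nu>\rho\gamma_0$, where $\gamma_0=(1/2-a)/(\alpha-a)$. With $\gamma_0$ in place of $\gamma$, the left side above is zero and the right side is positive. Their difference increases with $\gamma$, so $\gamma>\gamma_0$ and both sides are positive.

Put $J_l=\max(J,N_l)$ and $y_l=J_l^{b/q}$. Using $\nu>0$, $\rho<1$ and $a<\alpha$, we obtain, for some $\epsilon>0$,

$$\delta_0^2+J_l^\rho/N_l\preceq n^{-\epsilon},\qquad\delta_lJ_l^{-\alpha}\preceq(J/n)^aJ^{-\alpha}\le n^{-1/2-\epsilon}.\tag{A.6}$$

Let $H_l=\min\{\bar V,J_l(\bar A+y_l^2)\}$. By Lemma 1, $\int\bar VH_l\preceq J_l^\rho$.

**Lemma 5.** *We have*

$$E|\tilde g_l|_l^2\preceq\delta_0^2+H_l/N_l,\qquad E|\tilde g_l-\hat g_l'|_l\preceq\bar A^{1/2},\qquad\int E|\tilde g_l-\hat g_l'|_l\preceq J_l^{-\alpha}.$$

**Proof.** At each point, $\mathcal M_l$ is a positive linear functional. By induction, $|\hat g_l'|_l\le\ell\,\mathcal M_lY^*$ with $\ell=(C\log n)^L$. By (A.3), for $F\ge0$, $E\mathcal M_lF$ is $\preceq$ the sum over $j\le l$ of the $\mathcal D_j$-averages of $E(F|X)$. This proves the second bound.

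For the first bound, suppose that $\hat t_l\le KJ_l$. The Cauchy–Schwarz inequality gives $|\hat g_l'|_l^2\preceq(J_l/N_l)\mathcal M_l(Y^{*2})$. Suppose instead that $\hat t_l>KJ_l$ and the cube is kept. Since $ty(t)^2$ decreases, (2.3) gives $|\hat g_l'|_l^2\preceq(J_ly_l^2/N_l)\mathcal M_l1$. Thus $E|\tilde g_l|_l^2\preceq J_l(\bar A+y_l^2)/N_l$. Lemma 4 gives the alternative bound $\delta_0^2+\bar V/N_l$, and the first claim follows.

For the third bound, we first show by induction on $j\le l$ that

$$\hat t_j\le c_j(N_j+J_l)+N_jE_j,\qquad c_j\le(C\log n)^j,\qquad\int E(E_j)\preceq J_l^{-b}.$$

Here $E_j\ge0$ is constant on the cubes of $\mathcal D_j$ and depends on folds $1',\dots,j'$. By (2.2),

$$\hat t_j=n_c+\sum_{i<j}\chi_in_c\hat t_i/N_i\le n_c+\sum_{i<j}(c_in_c+c_iJ_l\log n+n_cE_i).$$

With $\bar c=1+\sum_{i<j}c_i$, we may take $c_j=2\bar c\log n$ and

$$N_jE_j=\bar c\,\{n_c-(N_j+J_l)\log n\}_++n_c\sum_{i<j}E_i .$$

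Lemma 2 and independence complete the induction. By (A.1), the variable $t^\sharp=\hat t_l1(\hat t_l>K^{1/2}J_l)$ is at most $2N_lE_l$ for large $n$.

Put $F=Y^*1(Y^*>y_l)$. Then $|\hat g_l'|_l\le\ell(y_l\hat t_l/N_l+\mathcal M_lF)$. We claim that, on a deleted cube,

$$|\hat g_l'|_l\le2\ell\,(y_lt^\sharp/N_l+\mathcal M_lF).\tag{A.7}$$

Only the case $\hat t_l\le K^{1/2}J_l$ needs proof. There the first condition in (2.3) forces $J_l=J$. Since $y(t)$ decreases and $ty(t)$ increases, $ty(t)\ge y_l\min(t,J)$. The second condition in (2.3) then gives $\ell y_l\hat t_l/N_l\le\ell K^{-1/2}|\hat g_l'|_l\le|\hat g_l'|_l/2$, which proves (A.7).

The integrated mean of the right side of (A.7) is $\preceq y_lJ_l^{-b}+y_l^{1-q}=2J_l^{-\alpha}$. ∎

**Proof of Theorem 1.** Call a term *negligible* if its mean absolute value is $\preceq n^{-1/2-\epsilon}$ for some $\epsilon>0$. By Lemma 4,

$$R_l=\Big(e-\sum_{j\le l}\chi_jh_j\Big)+u_l+Q_l,\qquad Q_l=\sum_{j\le l}\{(1-\chi_j)g_j-\chi_j\Delta_j\}.$$

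*Step 1: the noise in $R_l$.* Condition on the primed folds. Apply (A.2) to the centred term $P_0(w\tilde g_le)$. Apply Lemma 3(ii) and (A.4) to $P_0(w\tilde g_l\chi_jh_j)$ for $j\le l$. After averaging over the primed folds, each second moment is

$$\preceq n^{-1}\int\bar VE\tilde g_l^2\preceq n^{-1}(\delta_0^2+J_l^\rho/N_l).$$

These terms are negligible by (A.6).

What remains of the $l$th summand in (2.4) is $\int\tilde g_l\,d\mu_l$, where

$$\mu_l=w\,(u_{l-1}+u_l+Q_{l-1}+Q_l)\,P_0 .$$

This measure is independent of the primed folds. Lemma 4, (A.3) and $E(n_c/N_l)^2\le C(1+V_l/N_l)$ give

$$E[(Q_{l-1}+Q_l)P_0]_l\preceq\Omega_l,\qquad E[\mu_l]_l\preceq\delta_l+\Omega_l,\qquad E[\mu_l]_l^2\preceq\delta_0^2+\bar V/N_l.\tag{A.8}$$

*Step 2: replacing $\tilde g_l$ by $g_l$.* Let $\mathcal G=\{B\le J_l,\ Y^*\le y_l\}$. Let $h_l^\circ$ be the output on the primed folds in Lemma 3(ii), with $F_j=(Y-f_{j-1})1_{\mathcal G}$. Write

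$$\tilde g_l=g_l+h_l^\circ+\Delta_l'+r_l,\qquad r_l=(h_l'-h_l^\circ)+(\tilde g_l-\hat g_l').$$

Lemma 3(ii) applies with $U=C\min(V,J_ly_l^2)$. Together with (A.8) it gives

$$E\Big(\int h_l^\circ d\mu_l\Big)^2\preceq n^{-1}\int H_l(\delta_0^2+\bar V/N_l)\preceq n^{-1}(\delta_0^2+J_l^\rho/N_l).$$

By independence and (A.5), $E|\int\Delta_l'\,d\mu_l|\preceq\int\Omega_l(\delta_l+\Omega_l)\preceq n^{-2a}$. Both terms are negligible.

Since $P(\mathcal G^c)\preceq J_l^{-b}$, Hölder's inequality gives $E(Y^*1_{\mathcal G^c})\preceq J_l^{-\alpha}$. By Lemmas 3(i) and 5, the function $\bar r=E|r_l|_l$ therefore satisfies $\bar r\preceq\bar A^{1/2}$ and $\int\bar r\preceq J_l^{-\alpha}$. Hölder's inequality and (A.5) give $\int\bar A^{1/2}\omega_j\preceq N_j^{-\alpha}$. Hence $\int\bar r\omega_j\preceq\min(J^{-\alpha},N_j^{-\alpha})=J_j^{-\alpha}$, and

$$E\Big|\int r_l\,d\mu_l\Big|\preceq\int\bar r\,(\delta_l+\Omega_l)\preceq\sum_{j\le l}\delta_jJ_j^{-\alpha}.$$

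This is negligible by (A.6).

*Step 3: telescoping.* The term $P_0\{wg_l(Q_{l-1}+Q_l)\}$ is negligible by (A.8) and (A.5). Also $g_l(u_{l-1}+u_l)=u_{l-1}^2-u_l^2$. Up to negligible terms, (2.4) therefore equals

$$P_0\{w(2Yf_0-f_0^2+u_0^2-u_L^2)\}=P_0\{w(2Ym-m^2)\}-2P_0(weu_0)-P_0(wu_L^2).$$

The middle term is negligible by (A.2). The last has mean $o(n^{-1/2})$ by Lemma 4.

These bounds are the same for every relabelling of the folds. The corresponding events $\mathcal E$ hold simultaneously with probability at least $1-CL^2/K\to1$. Only $O(L\log n)$ observations lie outside the folds. Averaging proves (3.1).

By (A.2) and $E(BY^{*4})\le C$, all the sample averages involved are uniformly root-$n$ consistent. The expansion of $\hat\zeta^2$ follows from Taylor's formula and (C3). Finally, $E|Z_\zeta|^{q/2}<\infty$ and $\sum_j\beta(j)^{1-4/q}<\infty$. These are the conditions of the central limit theorem of Ibragimov (1962).

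For finite-range dependence with $q=4$, $B$ is bounded, $\int\bar V^2\preceq1$, and Lemma 2 holds for every $b$. The induction for $\hat t_l$ in Lemma 5, with $J_l=N_l$, shows that some cube is deleted with probability $\preceq\sum_lk_lN_l^{-b}$. This tends to zero for large $b$. The proof then applies with $\tilde g_l=\hat g_l'$, $H_l=\bar V$, $h_l^\circ=h_l'$ and $r_l=0$. ∎

**Proof of Theorem 2.** We take $X\in S$ and $Y=X^{(1)}+\tilde Y$, where $X^{(1)}$ is the first coordinate of $X$. Put $\tilde m=E(\tilde Y|X)$. Then

$$E\tilde m^2=\frac{\mathrm{Var}(Y)}{1+\zeta_w^2}+(EY)^2-2E(X^{(1)}Y)+E\{(X^{(1)})^2\}.$$

By (A.2), the ordinary moments here are root-$n$ estimable uniformly over $\mathcal P$. It thus suffices to construct two priors with the following properties:

- each gives $\mathcal P$ probability tending to one;
- with probability tending to one, their values of $E\tilde m^2$ are separated by $n^{-1/2+2\epsilon}$;
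- the total variation distance between the resulting laws of the data tends to zero.

Let $S^\circ=[1/4,3/4]^d$. Fix a smooth $\varphi\ne0$ supported in $S^\circ$, with $\int\varphi=0$ and $|\varphi|\le1/4$. Fix a smooth $\Phi$ supported in the interior of $S$ and equal to $1$ on $S^\circ$. A subscript denotes the affine copy on a cube. The $\sigma_c$ and $\theta$ below are independent uniform signs.

For $s<d/4$ the classical argument applies. Take independent data with $X$ uniform and $\tilde Y=\pm1$. Fix $a\in(s/d,1/4)$, and use $k\asymp n^{2/(1+4a)}\log n$ equal cubes. Compare $\tilde m=0$ with $\tilde m=k^{-a}\sum_c\sigma_c\varphi_c$. The $\chi^2$ divergence is

$$E\Big(1+k^{-2a-1}\|\varphi\|_2^2\sum_c\sigma_c\Big)^n-1\le\exp(Cn^2k^{-4a-1})-1\to0 .$$

The separation is of order $k^{-2a}$, which suffices.

From now on $d/4\le s<s_*$, so that $\rho=2-b+4b/q>0$. The symbols $a,\gamma,\nu,K,J_t,N_t,y_t$ are defined afresh.

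*Step 1: scales.* Take $a\in(s/d,a_*)$, and put $\gamma=(1/2-a)/(\alpha-a)$ and $\nu=1-1/(4a)$. Then $0<\nu<\rho\gamma$, and $\rho\gamma-\nu\to0$ as $a\uparrow a_*$.

We have $\gamma\le1/(4\alpha-4/3)$, $\alpha\ge2-\rho$ and $b\le4\alpha/3$. These give $\gamma(1+b)<1$ and $(1-\rho)\gamma<1/4$, also at $a=a_*$. Fix $a$ so close to $a_*$ that $\gamma-\nu<1/4$.

For a large parameter $R$, let $N_t$ and $J_t$, $0\le t\le T$, be the geometric progressions with

$$N_0=R^\nu,\qquad J_0=R^{1/(4\alpha)},\qquad N_T=J_T=R^\gamma .$$

Put $K=N_{t+1}/N_t=R^{(\gamma-\nu)/T}$, $\pi_t=J_t^{-b}$ and $y_t=J_t^{b/q}$. Determine $R$ by $n=RK^{1/2}$. Checking $t=0$ and $t=T$ shows that

$$\pi_ty_t(N_t/R)^a=R^{-1/2}\quad(0\le t\le T),\qquad\pi_0y_0=R^{-1/4}.\tag{A.9}$$

Hence $J_{t+1}/J_t=K^{a/\alpha}\le K^{1/3}$ and $\pi_t/\pi_{t+1}\le K$. It follows that

$$\frac{N_t}{J_t}\le K^{-2/3}\ \ (t<T),\qquad N_T\le J_0^{3/2},\qquad\frac{N_0N_t}{J_t^{1+\rho}}\le\frac{N_0}{J_T^\rho}=R^{\nu-\rho\gamma}.\tag{A.10}$$

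The choice of $a$ also gives $\pi_0N_T/N_0\to0$ and $N_T/R=o(\pi_T)$.

Fix $T$ so large that $K^3$ is of smaller order than each of

$$R^{\rho\gamma-\nu},\qquad J_0^{1/2},\qquad J_0^{(b-1)/2},\qquad R^{(1-\gamma)(a-s/d)}.$$

Take nested regular partitions of $S$ whose level-$t$ cubes have volume of order $N_t/R$. Call the level-$0$ cubes *cells* and the level-$T$ cubes *blocks*. A cell is *active* if it lies in the copy of $S^\circ$ in each of its ancestors at levels $1,\dots,T-1$. Since $K\to\infty$ and $T$ is fixed, the active cells fill a fraction of each block that is bounded away from zero. Put $D=\sum_{c\text{ active}}\sigma_c\varphi_c$.

*Step 2: Markov chains.* Let $\lambda_{t,\varsigma}\ge0$ be functions on $S$, for $0\le t\le T$ and $\varsigma=\pm1$. Define a measure $\Gamma$ for $(X,\tilde Y)$ as follows. It has density $1/2$ at each of the *ordinary* states $(x,\pm1)$, and density $\lambda_{t,\varsigma}(x)$ at the *type-$t$* state $(x,\varsigma y_t)$.

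Put $J(z)=1$ at ordinary states and $J(z)=J_t$ at type-$t$ states. From $z$, with probability $1/J(z)$, the chain makes a fresh draw from the law proportional to $\Gamma/J$. Otherwise it stays at $z$. The chain is reversible, and its stationary law is proportional to $\Gamma$. Suppose that

$$\Gamma(\text{type }t)\le7\pi_t\qquad(0\le t\le T).\tag{A.11}$$

Then $E|Y|^q\le C$. We show that $\beta(j)\le Cj^{-b}$.

Two independent stationary copies can be merged just after they are simultaneously ordinary. So $\beta(j)$ is at most twice the probability that one copy is non-ordinary for at least half of $j$ consecutive times. Its non-ordinary time is at most $\tau_0+\tau_1+\dots+\tau_j$. Here $\tau_0$ is the initial holding time, the other $\tau_i$ are the independent holding times of fresh draws, and ordinary states are counted as zero.

By (A.11), $E\tau_0^b\le C$, $E\tau_1\to0$ and $E\tau_1^{b+1}\le C$. The Fuk–Nagaev inequality (Nagaev (1979)), with exponent $b+1>2$, gives

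$$P\Big\{\sum_{i=1}^j(\tau_i-E\tau_i)>x\Big\}\le Cjx^{-b-1}+\exp\{-x^2/(Cj)\}.$$

Take $x=j/8$ and apply Markov's inequality to $\tau_0$. This proves the mixing bound.

*Step 3: the priors.* Index the priors by $h=\pm1$. Independently in each block, choose one of the following options. Functions $\lambda_{t,\varsigma}$ are zero wherever they are not specified.

(a) *Transfer at $Q$.* For each $t<T$, each level-$t$ cube $Q$ of the block is chosen with probability $\pi_{t+1}$. On $Q$, for $i=t,t+1$, put

$$\lambda_{i,\varsigma}=1+\theta D+\frac{\varsigma}{y_i}\Big(\tfrac54h\theta\kappa_t\Phi_Q+z_iD\Big),\qquad z_t=h\kappa_t-y_t,\quad z_{t+1}=h\kappa_t+y_t .$$

(b) *Decoy.* With probability $\pi_0^{1/2}$, put $\lambda_{0,\varsigma}=\pi_0^{1/2}$ on the block.

(c) *Signal.* With the remaining probability $\varpi$, put $\lambda_{0,\varsigma}=\pi_0\{1+\varsigma D\,1(h=1)\}$ on the block.

Since $\pi_0N_T/N_0\to0$, we have $\varpi\to1$.

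Let $\upsilon$ be the measure equal to $2n\,dx/J_i$ for each type $i$ and each sign. The total $\int\lambda\,d\upsilon$ over a block does not depend on $h$, $\kappa_t$ or the random signs. Denote it by $\Lambda_t$ in (a) and by $\Lambda_*$ in (c). Then

$$\Lambda_t\asymp K^{1/2}N_t/J_t,\qquad\Lambda_*\asymp K^{1/2}\pi_0N_T/J_0 .$$

By (A.10) and the choice of $T$, these totals tend to zero, as does the total in (b). Define $\kappa_t$ by

$$4\pi_{t+1}e^{-\Lambda_t}\kappa_ty_t=\varpi e^{-\Lambda_*}R^{-1/2}.\tag{A.12}$$

By (A.9), $\kappa_t\le CK(N_t/R)^a=o\{(N_t/R)^{s/d}\}$. In particular, the functions in (a) take values in $[1/4,2]$ for large $n$.

In (a), the density of $x$ under $\Gamma$ is $5+4\theta D$ on $Q$. Since $\Phi_QD=D$ there,

$$\sum_{i,\varsigma}\varsigma y_i\lambda_{i,\varsigma}=h\theta\kappa_t\Phi_Q\,(5+4\theta D).$$

Thus $\tilde m=h\theta\kappa_t\Phi_Q$. In (b), $\tilde m=0$. In (c), $\tilde m=2R^{-1/4}D\,1(h=1)/(1+2\pi_0)$, and $R^{-1/4}=(N_0/R)^a$. So (C1)–(C3) hold for large $M$.

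The prior mean of $\Gamma(\text{type }t)$ is at most $6\pi_t$, and each block contributes $O(N_T/R)=o(\pi_t)$. By Chebyshev's inequality, (A.11) holds with probability tending to one. Hence so does (C4).

For $h=-1$, (A.11) and (A.12) give $E\tilde m^2\le C\sum_t\pi_{t+1}\kappa_t^2=o(R^{-1/2})$. For $h=1$, with probability tending to one most blocks are of kind (c), and then $E\tilde m^2\ge R^{-1/2}/C$. Since $n=R^{1+(\gamma-\nu)/(2T)}$, this is the required separation.

*Step 4: reduction to a Poisson process.* Suppose that we observe a Poisson process with intensity $2n\Gamma/J$. With probability tending to one it has at least $n$ points. Put in random order, these are independent fresh draws. Start from a uniform ordinary state, whose law is within $o(1)$ of the stationary law, and attach geometric holding times. This reproduces the chain up to $o(1)$ in total variation, without using $\Gamma$. It therefore suffices to compare the two Poisson mixtures.

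The ordinary points carry no information, and the blocks are independent. In one block, a configuration $\{v_1,\dots,v_r\}$ of non-ordinary points has density

$$F_h=E\Big\{e^{-\int\lambda\,d\upsilon}\prod_{i=1}^r\lambda(v_i)\Big\}$$

with respect to $\sum_r\upsilon^{\otimes r}/r!$, where $E$ is the prior mean. The squared Hellinger distance between the mixtures is at most the sum over blocks of

$$\int(F_+-F_-)^2/(F_++F_-).\tag{A.13}$$

*Step 5: cancellation.* Suppose that no two points share a cell. Averaging over the $\sigma_c$ removes $D$, and averaging over $\theta$ then removes $h$. Hence $F_+=F_-$.

Next suppose that $r=2$, with the points $(x,i,\varsigma)$ and $(x',i',\varsigma')$ in one cell. In (a), the only term of the averaged product that can depend on $h$ is

$$\varsigma\varsigma'E\{D(x)D(x')\}\,z_iz_{i'}/(y_iy_{i'}).$$

The product $z_tz_{t+1}$ is free of $h$. When $h$ changes from $-1$ to $1$, $z_t^2$ changes by $-4\kappa_ty_t$ and $z_{t+1}^2$ changes by $4\kappa_ty_t$.

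So pairs of different types have $F_+=F_-$. For pairs of type $i$, measure $F_+-F_-$ in units of

$$\varpi e^{-\Lambda_*}R^{-1/2}\,\varsigma\varsigma'E\{D(x)D(x')\}/y_i^2 .$$

By (A.9), the signal contributes $+1$ at type $0$. By (A.12), the transfer at level $t$ contributes $-1$ at type $t$ and $+1$ at type $t+1$. These contributions telescope. Only pairs of type $T$ survive, and they come from transfers at level $T-1$.

*Step 6: the remaining configurations.* The function $(u,v)\mapsto u^2/v$ is subadditive. In (A.13) we may therefore treat each transfer separately, and treat (b) and (c) together.

For a transfer at level $t$, changing $h$ changes a product of $r$ intensities by at most $C^r\kappa_t/y_t$, and the product is at least $4^{-r}$. The $r$-point configurations in $Q$ with two points in one cell have measure at most $Cr^2\Lambda_t^r(N_0/N_t)/r!$. Sum over $r\ge r_0$ and over all level-$t$ cubes in $S$. By (A.12) and $\pi_ty_t^4J_t^2=J_t^\rho$, the result is at most

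$$C\frac R{N_t}\pi_{t+1}\frac{\kappa_t^2}{y_t^2}\Lambda_t^{r_0}\frac{N_0}{N_t}\le CK^{1+r_0/2}\frac{N_0}{J_t^\rho}\Big(\frac{N_t}{J_t}\Big)^{r_0-2}.$$

By Step 5 we may take $r_0=3$ for $t<T-1$, and $r_0=2$ for $t=T-1$. In both cases (A.10) bounds this by $CK^3R^{\nu-\rho\gamma}\to0$.

For (b) and (c), only $r\ge3$ remains. The difference of the densities is at most $(C\pi_0)^r$, while the decoy contributes at least $\pi_0^{(r+1)/2}/2$ to each density. The integrand is thus at most $C^r\pi_0^{r+1}$. Using $\pi_0^4\le1/R$ and (A.10), the sum over blocks is at most

$$C\frac R{N_T}\pi_0\Lambda_*^3\frac{N_0}{N_T}\le CK^{3/2}\frac{N_0N_T}{J_0^3}\le CK^{3/2}J_0^{-1/2}\to0 .$$

The Hellinger distance, and hence the total variation distance, tends to zero. ∎

**Proof of Theorem 3.** Return to the notation of Section 2. The assumption on $s$ gives $4\alpha\nu>\rho$. Choose $\lambda$ with $\rho<\lambda<\min(1,4\alpha\nu)$. Put $J_l=\min(n,N_l^{1/\lambda})$ and $y_l=J_l^{b/q}$. Then $J_l\ge N_l$, and

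$$J_l^\rho/N_l\le N_L^{\rho/\lambda-1},\qquad\delta_lJ_l^{-\alpha}\preceq n^{-1}+n^{-1/4-\alpha\nu/\lambda}.\tag{A.14}$$

Make three changes to the estimate:

- use $W_c=G_c^{-1}$;
- in (2.1), (2.2) and (2.4), replace every damped empirical measure $\chi_jP$ by $p(x)dx$;
- delete a cube exactly when $\hat t_l>KJ_l$.

The second change replaces $\chi_jn_c$ by $n_0\int_cp\le MN_l$. So (A.3), (A.4) and Lemma 3 remain valid. Lemma 4 holds with $\Omega_l=\Delta_l=0$, and with the centred versions of $\mathcal S_l(Y-f_0)$ as inputs. Lemma 5 also holds: the induction for $\hat t_l$ applies with the replaced counts, kept cubes have $\hat t_l\le KJ_l$, and (A.7) is immediate on deleted cubes.

In Step 1 of the proof of Theorem 1, $P_0(w\tilde g_le)$ becomes $(P_0-E)\{w\tilde g_l(Y-f_0)\}$, centred conditionally on the primed folds. It has the same variance bound. In Step 2, $\mu_l=w(u_{l-1}+u_l)p\,dx$, so $r_l$ contributes $\preceq\delta_lJ_l^{-\alpha}$. All these terms are negligible by (A.14). Step 3 acquires the extra term $-(P_0-E)(wu_0^2)$, which is negligible by (A.2). This proves (3.1), and the other conclusions follow as before.

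Finally, at $a=1/(4-\rho/\alpha)$ the quadratic (1.1) equals $-\rho(1-\rho)a^2/\alpha$. For $\rho>0$ this is negative, and since $a<1/3$ we conclude that $a<a_*$. ∎
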